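# The price of moment matching in low-dimensional observer design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shakib, Khalil and Postoyan proposed a low-dimensional observer for stable single-input single-output linear systems that is asymptotically exact for the inputs of a signal generator. We ask what this structure costs on other inputs. Given any stable, strictly proper linear observer with $r$ states, we show that there is a real, stable moment matching observer with at most $2r$ imaginary interpolation points whose error is, at every frequency, at most $r+1$ times as large, up to an arbitrarily small term. Both numbers are optimal. With $2r-1$ states no plant-independent factor exists, and with $2r$ or $2r+1$ states the factor $r+1$ cannot be lowered. With $r(r+1)$ states, the factor is at most $2$. Measurements are assumed noise-free. For the peak-to-peak gain, no plant-independent factor exists at any fixed dimension.

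## I. Introduction

An observer for a large-scale system often has to run with far fewer states than the plant. One option is to design a full-order observer and then reduce it [1]. Shakib, Khalil and Postoyan [2] instead reduce the plant by moment matching [3] and design the observer afterwards. Their observer has one state per interpolation point. It recovers the full plant state for the inputs associated with these points, and its error satisfies an input-to-state stability bound for all other inputs.

This structure is restrictive, since the interpolation points fix the subspace in which the estimate lies. The bound in [2] does not say whether an observer free of this restriction could do much better. In model reduction, interpolation data can be optimized numerically [4], [5], but we know of no guarantee that compares the observers of [2] with arbitrary ones.

We therefore ask how many states a moment matching observer needs to compete with an arbitrary linear observer of dimension $r$, and how much accuracy it must give up. Let $c(r,\nu)$ be the worst-case ratio of the errors, compared frequency by frequency, when $\nu$ states are allowed (Definition 2). We prove that

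$$
c(r,\nu)=\infty\ \ (\nu<2r),\qquad c(r,2r)=c(r,2r+1)=r+1,
$$

and that $c(r,4r)\le 1+\sqrt{2r}$ and $c(r,r(r+1))\le2$. The upper bounds do not depend on the order, damping or conditioning of the plant.

The closest earlier results are static. For a compact subset of a Hilbert space, some $r$ of its elements span a subspace whose approximation error is within a factor $r+1$ of the best possible [6]. This rests on the maximal-volume principle [7], and we select frequencies by its rectangular version [8]. That principle alone lets one modify the readout of an observer so that the error vanishes at $r$ points $j\omega_k$. In general, however, the readout is then complex and the error does not vanish at $-j\omega_k$, so real sinusoids are not reconstructed. The difficulty is to impose the remaining conditions with exactly one new state each, preserving both stability and the constant. We do this with a minimal-order Luenberger observer [9] for the signal generator, which a fixed-point argument makes non-expansive in a suitable metric.

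Section II formulates the problem and Section III collects preliminaries. Section IV gives the construction and the lower bounds. Section V presents two examples, the second of which treats the peak-to-peak gain. Section VI concludes, and two auxiliary proofs are in the appendix.

**Notation:** System matrices are real, and real subspaces are complexified when needed. We write $\sigma(A)$ for the spectrum, $\operatorname{im}$ for the range, $\|\cdot\|$ for the Euclidean or induced norm, and $\|v\|_W^2:=v^*Wv$. The $\mathcal H_\infty$-norm is $\|\cdot\|_\infty$. The unit vectors are $\mathbf e_k$, and $\mathcal P_k$ is the space of real polynomials of degree less than $k$. Finally, $j:=\sqrt{-1}$ and $\beta(\omega):=(1+\omega^2)^{-1/2}$.

## II. Problem statement

Consider the plant

$$
\dot x=Ax+Bu,\qquad y=Cx, \tag{1}
$$

with $x(t)\in\mathbb R^n$ and scalar $u,y$. Let $X(s):=(sI-A)^{-1}B$.

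**Standing Assumption 1 (SA1).** The matrix $A$ is Hurwitz and the realization (1) is minimal. □

A *reference observer* of dimension $r\ge1$ is any system

$$
\dot z=Fz+G_0u+K_0y,\qquad \tilde x=Vz, \tag{2}
$$

with $F\in\mathbb R^{r\times r}$ Hurwitz. The transfer functions from $u$ to $z$ and to $x-\tilde x$ are

$$
Z(s):=(sI-F)^{-1}\big(G_0+K_0CX(s)\big),\qquad E_0:=X-VZ .
$$

**Definition 1 ([2]).** Let $(S,L)\in\mathbb R^{\nu\times\nu}\times\mathbb R^{1\times\nu}$ be observable with $\sigma(S)\cap\sigma(A)=\emptyset$, and let $\Pi$ solve $A\Pi+BL=\Pi S$. The system

$$
\dot{\hat\xi}=(S-GL)\hat\xi+Gu+K(y-C\Pi\hat\xi),\qquad \hat x=\Pi\hat\xi \tag{3}
$$

is a *moment matching (MM) observer* if $\hat F:=S-GL-KC\Pi$ is Hurwitz. We call the observer and the pair $(S,L)$ *harmonic* if the eigenvalues of $S$ are simple and lie on the imaginary axis. □

We write $\hat Z$ and $E:=X-\Pi\hat Z$ for the transfer functions from $u$ to $\hat\xi$ and to $x-\hat x$.

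**Definition 2.** The *price* $c(r,\nu)\in[0,\infty]$ is the infimum of all $c\ge0$ with the following property. For every plant satisfying SA1, every reference observer of dimension $r$ and every $\varepsilon>0$, some harmonic MM observer of dimension at most $\nu$ satisfies

$$
\|E(j\omega)\|\le c\,\|E_0(j\omega)\|+\varepsilon\beta(\omega)\qquad\text{for all }\omega\in\mathbb R. \tag{4}
$$

□

By Parseval's identity, (4) implies, for zero initial conditions and every $u\in\mathcal L_2$,

$$
\|x-\hat x\|_{\mathcal L_2}\le c\,\|x-\tilde x\|_{\mathcal L_2}+\varepsilon\|u\|_{\mathcal L_2}.
$$

One MM observer must therefore compete with the reference on each input separately. Inequality (4) also gives the corresponding bounds in the $\mathcal H_\infty$- and $\mathcal H_2$-norms.

**Remark 1.** We do not impose $\nu<n$. In [2, Theorem 3] it is also assumed that $\sigma(S)\cap\sigma(S-GL)=\emptyset$. By observability this holds for a dense set of $G$, and a small change of $G$ is absorbed by the last term of (4). Adding this condition leaves $c(r,\nu)$ unchanged. □

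## III. Preliminaries on moment matching

### A. Steady-state responses

Let $(S,L)$ be harmonic. For $\lambda\in\sigma(S)$, let $v_\lambda$ be the eigenvector with $Lv_\lambda=1$. Given (2), let $T$ be the unique solution of

$$
TS=FT+G_0L+K_0C\Pi. \tag{5}
$$

Multiplying the two Sylvester equations by $v_\lambda$ gives

$$
\Pi v_\lambda=X(\lambda),\qquad Tv_\lambda=Z(\lambda). \tag{6}
$$

If $T$ is invertible, then (5) shows that (2), with readout $V=\Pi T^{-1}$, is an MM observer in the coordinates $\hat\xi=T^{-1}z$. For the observer (3) itself, $T=I$.

### B. Plants defined by polynomials

Let $a$ be a Hurwitz polynomial of degree $n$. Let the entries of the column $b$ form a basis of $\mathcal P_n$, and let $q\in\mathcal P_n$ be coprime with $a$. The identities

$$
(sI-A)b(s)=Ba(s),\qquad Cb=q \tag{7}
$$

define a plant with $X=b/a$. It is similar to the controllable canonical realization of $q/a$, so SA1 holds.

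For any $(S,L)$ as in Definition 1, evaluating the first identity at $S$ shows that row $i$ of $\Pi$ is $Lb_i(S)a(S)^{-1}$. Every real vector in $\operatorname{im}\Pi$ is therefore of the form $\ell(b)$, where the functional

$$
\ell(g):=Lg(S)a(S)^{-1}\xi,\qquad \xi\in\mathbb R^\nu, \tag{8}
$$

is applied entrywise. By the Cayley–Hamilton theorem, $\ell$ vanishes on all multiples of the characteristic polynomial of $S$.

## IV. Main results

Section IV-A converts a reference observer into an MM observer. Section IV-B selects the interpolation points, and Section IV-C proves optimality.

### A. Conversion of an arbitrary observer

The following lemma supplies a single metric $\Sigma$ in which two opposite inequalities hold.

**Lemma 1.** Let $S\in\mathbb R^{\nu\times\nu}$ be skew-symmetric, let $T\in\mathbb R^{r\times\nu}$ have rank $r$, and let $W\succ0$. There exist real matrices $\Sigma\succ0$ and $J$ with $TJ=I$ such that the following hold, where $\mathcal R$ is the reachable subspace of $(S,J)$.

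(a) $\|Tv\|_\Sigma\le\|v\|_W$ for every eigenvector $v$ of $S$.

(b) $\|\xi\|_W\le\|T\xi\|_\Sigma$ whenever $\xi\in\mathcal R$ and $(sI-S)\xi\in\operatorname{im}J$ for some $s$ with $\operatorname{Re}s\ge0$. □

*Proof.* *Step 1: a fixed point.* For $\delta>0$, let $S_\delta:=S-\delta I$ and $U:=(I+S_\delta)(I-S_\delta)^{-1}$. The spectral radius of $U$ is less than one, so $\bar P=U^\top\bar PU+W$ has a solution $\bar P\succ0$. On the compact convex set $\{P:0\preceq P\preceq\bar P\}$, define

$$
H:=U^\top PU+W,\qquad \Theta(P):=H-T^\top(TH^{-1}T^\top)^{-1}T .
$$

The map $\Theta$ is continuous because $H\succeq W$. The matrix $H^{-1/2}\Theta(P)H^{-1/2}$ is an orthogonal projector of rank $\nu-r$. Hence $0\preceq\Theta(P)\preceq H\preceq\bar P$, and Brouwer's theorem gives a fixed point $P$, necessarily of rank $\nu-r$. At this point set

$$
\Sigma_\delta:=(TH^{-1}T^\top)^{-1},\qquad Y:=2(I-S_\delta)^{-\top}P(I-S_\delta)^{-1}\succeq0 .
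$$

Since $S_\delta^\top Y+YS_\delta=U^\top PU-P$, the fixed-point equation reads

$$
S_\delta^\top Y+YS_\delta=T^\top\Sigma_\delta T-W. \tag{9}
$$

By (9), $\|T\xi\|_{\Sigma_\delta}=\|\xi\|_W$ on the $r$-dimensional space $\ker Y$. Thus $T$ maps $\ker Y$ bijectively onto $\mathbb R^r$, and there is $J_\delta$ with

$$
YJ_\delta=0,\qquad TJ_\delta=I,\qquad J_\delta^\top WJ_\delta=\Sigma_\delta. \tag{10}
$$

*Step 2: two inequalities.* For an eigenvector $v$ of $S$, (9) gives

$$
\|Tv\|^2_{\Sigma_\delta}-\|v\|_W^2=-2\delta\,v^*Yv\le0. \tag{11}
$$

For $\operatorname{Re}s>0$ and $\xi=(sI-S_\delta)^{-1}J_\delta\zeta$ with $\zeta\in\mathbb C^r$, we have $YS_\delta\xi=sY\xi$. Hence

$$
\|T\xi\|^2_{\Sigma_\delta}-\|\xi\|_W^2=2(\operatorname{Re}s)\,\xi^*Y\xi\ge0. \tag{12}
$$

*Step 3: the limit.* Summing (11) over an orthonormal eigenbasis of $S$ gives $\operatorname{tr}(\Sigma_\delta TT^\top)\le\operatorname{tr}W$. So $\Sigma_\delta$ is bounded, and by (10) so is $J_\delta$. Let $(\Sigma,J)$ be a limit point as $\delta\to0$. Then $TJ=I$ and $\Sigma=J^\top WJ\succ0$. Passing to the limit in the left-hand sides of (11) and (12) proves (a), and proves (b) for $\operatorname{Re}s>0$.

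By the Hautus test, the map $(\xi,\zeta)\mapsto(sI-S)\xi-J\zeta$ from $\mathcal R\times\mathbb C^r$ to $\mathcal R$ is onto for every $s$. The orthogonal projector onto its kernel is therefore continuous in $s$, which extends (b) to $\operatorname{Re}s=0$. ∎

**Remark 2.** The matrix $\Theta(P)$ is a shorted operator in the sense of [10]. Equation (9) is of Pick type, and $\Sigma_\delta$ is chosen to give its solution a kernel of dimension $r$. Singular solutions of related equations are studied in [11]. □

**Proposition 2.** Consider (1) and (2). Let $\Omega=-\Omega\subset\mathbb R$ be a finite set such that the vectors $Z(j\omega)$, $\omega\in\Omega$, span $\mathbb C^r$. Let $d_\omega=d_{-\omega}>\|E_0(j\omega)\|$ for $\omega\in\Omega$. Then there exist a real $\Sigma\succ0$ and a harmonic MM observer with $\sigma(S)\subseteq j\Omega$ such that

(i) $\|Z(j\omega)\|_\Sigma\le d_\omega$ for all $\omega\in\Omega$, with equality if $j\omega\in\sigma(S)$;

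(ii) $\|E(j\omega)-E_0(j\omega)\|\le\|Z(j\omega)\|_\Sigma$ for all $\omega\in\mathbb R$. □

*Proof.* Let $S$ be block diagonal, with a block $\left[\begin{smallmatrix}0&\omega\\-\omega&0\end{smallmatrix}\right]$ for each positive $\omega\in\Omega$ and a scalar zero block if $0\in\Omega$. With $L=[1\ \cdots\ 1]$, the pair $(S,L)$ is harmonic. By (6), the solution $T$ of (5) has rank $r$, and $\Delta:=\Pi-VT$ satisfies $\Delta v_{j\omega}=E_0(j\omega)$. We can thus choose a diagonal $D\succ0$, constant on each block, such that $W:=\Delta^\top\Delta+D$ satisfies $\|v_{j\omega}\|_W=d_\omega$.

Apply Lemma 1. Part (a) gives the inequality in (i). If $v_{j\omega}\in\mathcal R$, then part (b) with $s=j\omega$ gives equality.

The space $\mathcal R$ is $S$-invariant and contains $\operatorname{im}J$. Restrict $S,L,\Pi,T,\Delta$ to $\mathcal R$, keeping their names. The pair $(S,L)$ remains harmonic, and $TJ=I$ and both Sylvester equations still hold. Choose

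$$
G:=JG_0,\qquad K:=JK_0. \tag{13}
$$

By (5), $\hat F=S-J(TS-FT)$. Consequently,

$$
T\hat F=FT,\qquad \operatorname{im}(\hat F-S)\subseteq\operatorname{im}J. \tag{14}
$$

Suppose that $\hat F\xi=s\xi$ with $\operatorname{Re}s\ge0$. Since $F$ is Hurwitz, (14) gives $T\xi=0$ and $(sI-S)\xi\in\operatorname{im}J$. Part (b) forces $\xi=0$, so $\hat F$ is Hurwitz.

Finally, (13) and (14) give $T\hat Z=Z$ and $(sI-S)\hat Z(s)\in\operatorname{im}J$. Hence $E-E_0=-\Delta\hat Z$. On the imaginary axis, part (b) yields $\|\Delta\hat Z\|\le\|\hat Z\|_W\le\|Z\|_\Sigma$. ∎

### B. Estimation error guarantees

It remains to choose $\Omega$ so that (i) controls $\|Z\|_\Sigma$ at all frequencies.

**Theorem 3.** For all integers $m\ge r\ge1$,

$$
c(r,2m)\le1+\sqrt{\frac{mr}{m-r+1}},\qquad c\big(r,r(r+1)\big)\le2 .
$$

In particular, $c(r,2r)\le r+1$. □

*Proof.* *Step 1: reduction.* A sufficiently small change of $(F,G_0)$ changes $E_0(j\omega)$ by at most $\varepsilon\beta(\omega)$. We use this to make the values of $Z$ span $\mathbb C^r$. First perturb $F$ so that $(F,g)$ is controllable for some $g$, and then replace $G_0$ by $G_0+tg$. For distinct $\omega_1,\dots,\omega_r$, the determinant $\det[Z(j\omega_k)]_k$ is a polynomial in $t$ with leading coefficient $\det[(j\omega_kI-F)^{-1}g]_k\neq0$. It is therefore nonzero for small $t\ne0$.

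Set

$$
\rho(\omega):=\|E_0(j\omega)\|+\varepsilon\beta(\omega),\qquad \psi(\omega):=Z(j\omega)/\rho(\omega).
$$

Both $\psi$ and $\rho/\beta$ are bounded, since $Z$ and $E_0$ are stable and strictly proper. Let $c$ be the claimed bound. We will apply Proposition 2 so that $\sup_\omega\|\psi(\omega)\|_\Sigma\le c-1+o(1)$ as a parameter $\eta>0$ tends to zero. For small $\eta$, item (ii) then gives $\|E\|\le c\|E_0\|+c\varepsilon\beta$. This suffices because $\varepsilon$ is arbitrary.

*Step 2: the first bound.* We follow the volume argument of [8, Theorem 4.2]. Choose $\omega_1,\dots,\omega_m\in\mathbb R$, with repetitions allowed, so that the determinant of

$$
M:=\sum_{k=1}^m\psi(\omega_k)\psi(\omega_k)^*
$$

is within a factor $1+\eta$ of its supremum. By Step 1, $M\succ0$.

Fix $\omega$ and write $\psi=\psi(\omega)$. Omit each of the $m+1$ terms of $M+\psi\psi^*$ in turn. By the Cauchy–Binet formula, the resulting determinants sum to $(m+1-r)\det(M+\psi\psi^*)$. Each is at most $(1+\eta)\det M$, and $\det(M+\psi\psi^*)=(1+\psi^*M^{-1}\psi)\det M$. Therefore

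$$
\psi^*M^{-1}\psi\le\frac{r+(m+1)\eta}{m-r+1}.
$$

Apply Proposition 2 with $\Omega=\{\pm\omega_k\}$ and $d_\omega=\rho(\omega)$. The observer has dimension at most $2m$, and (i) gives $\operatorname{tr}(\Sigma M)\le m$. Since $\psi\psi^*\preceq(\psi^*M^{-1}\psi)M$, we obtain $\|\psi\|_\Sigma^2\le m\,\psi^*M^{-1}\psi$, as required.

*Step 3: the second bound.* Fix one choice of $M$ and $\Omega$ from Step 2. Enlarge $\Omega$ to a finite symmetric set whose image under $\psi$ is $\eta$-dense in the bounded set $\psi(\mathbb R)$. Consider the equations

$$
Z(j\omega)^*\,\Sigma\, Z(j\omega)=d_\omega^2,\qquad \omega\in\Omega,\ \omega\ge0 .
$$

They are linear in the $r(r+1)/2$ free entries of a real symmetric $\Sigma$. Choose $d_\omega\in(\|E_0(j\omega)\|,\rho(\omega))$ so that no $\Sigma$ satisfies more than $r(r+1)/2$ of them. This is possible because it only requires the vector $(d_\omega^2)$ to avoid finitely many proper subspaces.

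By the equality in (i), the observer of Proposition 2 now has dimension at most $r(r+1)$. We still have $\operatorname{tr}(\Sigma M)\le m$, so $\|\Sigma\|\le m\|M^{-1}\|$. Since $\|\psi\|_\Sigma\le1$ on $\Omega$, it follows that $\|\psi\|_\Sigma\le1+\eta\,(m\|M^{-1}\|)^{1/2}$ everywhere. ∎

By (13), $K_0=0$ gives $K=0$. The same bounds therefore hold for model reduction of the input-to-state map.

In Theorem 3 the interpolation points are chosen by the construction, whereas in [2] they are chosen by the user. The next result, proved in the appendix, shows that the user's points can be added at one state each.

**Proposition 4.** Consider a harmonic MM observer with error $E$, a point $j\omega_0\notin\sigma(S)$ and $\varepsilon>0$. There is a harmonic MM observer with interpolation points $\sigma(S)\cup\{\pm j\omega_0\}$ whose error $E'$ satisfies $\|E'(j\omega)\|\le\|E(j\omega)\|+\varepsilon\beta(\omega)$ for all $\omega$. □

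The poles added in this way may be slow.

### C. Optimality of the dimension and of the factor

The lower bounds hold for all MM observers, including those with repeated or non-imaginary interpolation points. They use plants with $m$ distinguished frequencies, one of which must be missed by any generator of dimension less than $2m$.

Fix distinct $\omega_1,\dots,\omega_m>0$ and nonzero $\kappa_1,\dots,\kappa_m\in\mathbb C$. Put $n:=4m-1$ and

$$
[g]:=\big(\kappa_ig(j\omega_i)\big)_{i=1}^m,\qquad p_0(s):=\prod_{i=1}^m(s^2+\omega_i^2).
$$

The map $g\mapsto[g]$ sends $\mathcal P_{2m}$ onto $\mathbb C^m$, and $[g]=0$ exactly when $p_0$ divides $g$. Let $f=(f_1,\dots,f_r)$ and $h=(h_1,\dots,h_{2m-r})$ have entries in $\mathcal P_n$ whose images form a basis of $\mathbb C^m$ over $\mathbb R$. For each integer $N\ge1$,

$$
b^{(N)}:=\big(Nf,\ h,\ Np_0,\ Nsp_0,\ \dots,\ Ns^{2m-2}p_0\big)^\top \tag{15}
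$$

is then a basis of $\mathcal P_n$. The following lemma is proved in the appendix.

**Lemma 5.** Let $\gamma>0$. Suppose that, for every $N$, some plant (7) with $X=b^{(N)}/a_N$ has an MM observer of dimension less than $2m$ such that

$$
|\kappa_ia_N(j\omega_i)|\,\|E(j\omega_i)\|\le\gamma,\qquad i=1,\dots,m.
$$

Then there is $\alpha\in\mathbb C^m$, with at least one entry equal to $1$, such that $\operatorname{Re}(\alpha^\top[f_k])=0$ and $|\operatorname{Re}(\alpha^\top[h_k])|\le\gamma$ for all $k$. □

**Theorem 6.** For every $r\ge1$ and $\gamma>0$, there are a plant of order $4r-1$ satisfying SA1 and a reference observer of dimension $r$ with $\|E_0\|_\infty=1$ such that every MM observer of dimension less than $2r$ has $\|E\|_\infty>\gamma$. Hence $c(r,\nu)=\infty$ for $\nu<2r$. □

*Proof.* Let $m=r$, and choose $\theta$ with $\theta^{1/2}>r(1+\sqrt2\gamma)$. Set

$$
\omega_i:=\theta^i,\qquad f_k(s):=\theta^{-k^2/2}s^{k-1},\qquad\kappa_i:=1/f_i(j\omega_i).
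$$

Then $[f_k]_k=1$ and $|[f_k]_i|=\theta^{-(k-i)^2/2}$. Choose $h_k$ with $[h_k]=j\mathbf e_k$. The matrix with columns $\operatorname{Re}[f_k]$ is strictly diagonally dominant, so the basis condition holds.

Let $\tilde b$ consist of the last $n-r$ entries of $b^{(N)}$. It does not vanish on the imaginary axis. By spectral factorization, there is a real Hurwitz polynomial $a_N$ of degree $n$ with

$$
|a_N(j\omega)|^2=\|\tilde b(j\omega)\|^2\,(1+\omega^2/\omega_r^2).
$$

In particular, $|\kappa_ia_N(j\omega_i)|\le\sqrt2$. Take $q$ Hurwitz, of degree $r$ and coprime with $a_N$. The stable filter $Nf/q$ has $r$ states. Driven by $y$, it reproduces the first $r$ coordinates of $x$. Estimating the other coordinates by zero gives $E_0=(0,\tilde b/a_N)$, so $\|E_0\|_\infty=1$.

Suppose that for every $N$ some MM observer of dimension less than $2r$ has $\|E\|_\infty\le\gamma$. Lemma 5 gives $\alpha$ with $|\operatorname{Im}\alpha_k|\le\sqrt2\gamma$ and $R:=\max_k|\operatorname{Re}\alpha_k|\ge1$. The equations $\operatorname{Re}(\alpha^\top[f_k])=0$ imply

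$$
R\le r\theta^{-1/2}(R+\sqrt2\gamma)<R,
$$

a contradiction. ∎

**Theorem 7.** Let $r\ge1$ and $0<c<r+1$. There are a plant of order $4r+3$ satisfying SA1, a reference observer of dimension $r$, and frequencies $\omega_1,\dots,\omega_{r+1}$ at which $E_0\ne0$, such that every MM observer of dimension at most $2r+1$ satisfies $\|E(j\omega_i)\|>c\|E_0(j\omega_i)\|$ for some $i$. Consequently,

$$
c(r,2r)=c(r,2r+1)=r+1.
$$

□

*Proof.* *Step 1: the polynomials.* Let $m=r+1$, $r_1=\lceil r/2\rceil$, $r_2=\lfloor r/2\rfloor$ and $\omega_i=\theta^i$, with $\theta$ large. Define

$$
f_1:=(s+1)^{n-r_1},\qquad f_{k+2}:=\theta^{-k-3/2}\,s\,f_k .
$$

Here $f_2\in\mathcal P_{2m+1}$ satisfies $f_2(-1)=1$, and its values at the points $j\omega_i$ can be prescribed freely. If $r=1$, it serves only to define the output.

At $j\omega_i$ we have $|f_{k+2}|=\theta^{i-k-3/2}|f_k|$. So $f_{i-1}$ and $f_i$, when present, dominate the other $f_k$ of their respective parities by a factor of at least $\theta^{1/2}$. Prescribe the values of $f_2$ as follows.

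- For $i=1$, take $f_2(j\omega_1)=0$.
- For $2\le i\le r$, arrange that $f_{i-1}(j\omega_i)=-f_i(j\omega_i)$. This is possible because exactly one of the two indices is even.
- For $i=r+1$, take $f_2(j\omega_i)=0$ if $r$ is odd. If $r$ is even, take it so large that $f_r$ also dominates the odd-indexed $f_k$, $k<r$, by the factor $\theta^{1/2}$.

With $\kappa_i:=1/f_i(j\omega_i)$ for $i\le r$ and $\kappa_{r+1}:=-1/f_r(j\omega_{r+1})$, we obtain

$$
\big|[f_k]-(\mathbf e_k-\mathbf e_{k+1})\big|\le\theta^{-1/2}\quad\text{entrywise},\qquad k=1,\dots,r. \tag{16}
$$

Choose $[h_k]=j\theta^{-1/4}\mathbf e_k$ for $k\le m$, and $[h_{m+1}]=(1,\dots,1)^\top$. By (16), the basis condition holds for large $\theta$.

*Step 2: the plant and the reference.* Take $a=(s+1)^n$ and $q=(s+2)^{r_2}f_2\in\mathcal P_n$, which are coprime. For odd $k\le r$, the coordinate $x_k$ is a constant multiple of $u$ filtered by $s^l/(s+1)^{r_1}$, with $l<r_1$. For even $k\le r$, it is a constant multiple of $y$ filtered by $s^l/(s+2)^{r_2}$, with $l<r_2$. A reference observer with $r_1+r_2=r$ states thus reproduces the first $r$ coordinates. Estimating the others by zero gives, for all $i$ and $N$,

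$$
|\kappa_ia(j\omega_i)|\,\|E_0(j\omega_i)\|=(1+\theta^{-1/2})^{1/2}.
$$

*Step 3: the bound.* Suppose that the first claim fails for every $N$ and all large $\theta$. Lemma 5 with $\gamma=c(1+\theta^{-1/2})^{1/2}$ gives $\alpha$ such that

$$
|\operatorname{Im}\alpha_k|\le\gamma\theta^{1/4},\qquad\Big|\sum_{k=1}^m\operatorname{Re}\alpha_k\Big|\le\gamma. \tag{17}
$$

Let $R:=\max_k|\operatorname{Re}\alpha_k|$. By (16) and $\operatorname{Re}(\alpha^\top[f_k])=0$, consecutive real parts differ by at most $m\theta^{-1/2}(R+\gamma\theta^{1/4})$. Since one entry of $\alpha$ equals $1$,

$$
|\operatorname{Re}\alpha_k-1|\le m^2\big(\theta^{-1/2}R+\gamma\theta^{-1/4}\big)\qquad\text{for all }k.
$$

Hence $R$ stays bounded and $\operatorname{Re}\alpha_k\to1$ as $\theta\to\infty$. Then (17) gives $r+1\le c$, a contradiction.

Since $E_0(j\omega_i)\ne0$ for all $i$, inequality (4) fails for any factor below $c$ once $\varepsilon$ is small. Thus $c(r,2r+1)\ge r+1$, and Theorem 3 gives $c(r,2r+1)\le c(r,2r)\le r+1$. ∎

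## V. Examples

### A. A reference observer with one state

For $r=1$, an MM observer attaining the factor $2$ can be written explicitly. Suppose that $|Z(j\omega)|/\|E_0(j\omega)\|$ has a finite, positive maximum at some $\omega_1>0$. Write $E_0(j\omega_1)/Z(j\omega_1)=d_1+jd_2$ with real vectors $d_1,d_2$, and suppose that $d_2\ne0$. Define $\vartheta\in(0,\pi)$ by $\cot\vartheta=d_1^\top d_2/\|d_2\|^2$, and set

$$
g_1:=d_1-d_2\cot\vartheta,\qquad g_2:=d_2/\sin\vartheta,\qquad p:=\omega_1\tan(\vartheta/2).
$$

Append one all-pass filter to the reference observer:

$$
\hat x=(V+g_1)z+g_2\,\frac{s-p}{s+p}\,z .
$$

The all-pass factor equals $e^{j\vartheta}$ at $j\omega_1$, so the error vanishes at $\pm j\omega_1$. By Section III-A, this is an MM observer of dimension two. Since $g_1\perp g_2$, the correction has the same gain $\|d_1+jd_2\|$ from $z$ at every frequency. Hence $\|E(j\omega)\|\le2\|E_0(j\omega)\|$ for all $\omega$.

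### B. The peak-to-peak gain

The stability bound in [2] uses supremum norms in time. Theorem 3 has no counterpart in these norms. Here the peak-to-peak gain is the supremum of the error norm over all times and all inputs with $|u|\le1$, from zero initial conditions.

**Proposition 8.** For every even $n$, there is a plant of order $n$ satisfying SA1 for which a one-state reference observer has peak-to-peak gain at most $\sqrt{n+1}$, while every MM observer of dimension $\nu$ has gain at least $n/(7\nu)-1$. □

*Proof.* Consider $\dot\chi_k=100^k(u-\chi_k)$, $k=1,\dots,n$, with $y=g^\top\chi$ and $g_k=(-1)^k$. Take the state $x=(I+gg^\top)^{1/2}\chi$. An estimate $\hat\chi$ then has error norm $e$ given by

$$
e^2=\|\chi-\hat\chi\|^2+(y-g^\top\hat\chi)^2 .
$$

For $|u|\le1$, we have $|\chi_k|\le1$ and a uniform bound on $|\dot y|$. For large $\lambda$, the filter $\dot z=\lambda(y-z)$ therefore keeps $|y-z|\le1/2$. As $gy/n$ is an orthogonal projection of $\chi$, the estimate $gz/n$ satisfies $e^2\le n+2(y-z)^2\le n+1$.

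For an MM observer, the Sylvester equation gives $\hat\chi_k=\varphi(100^k)$, where $\varphi(\tau):=\tau L(S+\tau I)^{-1}\hat\xi$ is rational of degree at most $\nu$. For almost every real $l$, the sequence $\hat\chi_k-l$ thus changes sign at most $2\nu$ times. Integrating over $l$ gives

$$
|g^\top\hat\chi|\le\sum_{k<n}|\hat\chi_{k+1}-\hat\chi_k|\le4\nu\max_k|\hat\chi_k|\le4\nu(1+e).
$$

Let $u(1-\tau)=(-1)^k$ when $100^k\tau\in(0.1,10)$, and $u=0$ elsewhere. The $k$th impulse response has total mass $1$, of which more than $0.9$ lies on the $k$th interval. So $y(1)\ge0.8n$. At time $1$ we get $e\ge0.8n-4\nu(1+e)$, which implies $e\ge n/(7\nu)-1$. ∎

## VI. Conclusions

Over all stable, minimal single-input single-output plants, moment matching observers can compete with arbitrary stable, strictly proper linear observers of dimension $r$ exactly when they are allowed at least $2r$ states. This threshold holds both frequency by frequency and in the $\mathcal H_\infty$-norm. At the threshold, the optimal frequency-wise factor is $r+1$.

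We have not determined $c(r,\nu)$ for $\nu\ge2r+2$, nor the optimal factor when only $\mathcal H_\infty$-norms are compared. The construction relies on Brouwer's theorem, so an efficient algorithm remains to be found. It also gives no guarantee on the convergence rate or on sensitivity to measurement noise.

## Appendix

### Proof of Proposition 4

Let $\Lambda:=\{\pm j\omega_0\}$ and $\phi_\lambda(s):=\delta/(s-\lambda+\delta)$ for $\lambda\in\Lambda$ and $0<\delta\le1$. Append to the observer a real realization of these filters, driven by $u$, and append the points $\Lambda$ to the generator. Use complex diagonal coordinates for the new states. By (6), the enlarged Sylvester solutions satisfy, as $\delta\to0$,

$$
\Pi'=\big[\Pi\ \ (X(\lambda))_{\lambda\in\Lambda}\big],\qquad T\to\begin{bmatrix}I&(\hat Z(\lambda))_{\lambda\in\Lambda}\\0&I\end{bmatrix}.
$$

For small $\delta$, Section III-A gives a harmonic MM observer with readout $\Pi'T^{-1}\to[\Pi\ \ (E(\lambda))_{\lambda\in\Lambda}]$.

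On the imaginary axis, uniformly in $\omega$ and $\delta$, we have $\hat Z=O(\beta)$, $\phi_\lambda=O(\beta)$ and $(E-E(\lambda))\phi_\lambda=O(\delta\beta)$. If $\omega_0\ne0$, we also have $\phi_{j\omega_0}\phi_{-j\omega_0}=O(\delta)$. Therefore

$$
E'=E-\sum_{\lambda\in\Lambda}E(\lambda)\phi_\lambda+o(1)\beta=E\prod_{\lambda\in\Lambda}(1-\phi_\lambda)+o(1)\beta .
$$

Since $|1-\phi_\lambda(j\omega)|\le1$, the claim follows. ∎

### Proof of Lemma 5

Let $p_N$ be the characteristic polynomial of the $N$th generator, scaled to have a coefficient vector of unit norm. Along a subsequence, $p_N\to p\in\mathcal P_{2m}$ with $p\ne0$. This real polynomial cannot vanish at all $2m$ points $\pm j\omega_k$, so we may fix $i$ with $p(j\omega_i)\ne0$.

By (8), there is a functional $\ell_N$ vanishing on the multiples of $p_N$ such that

$$
\operatorname{Re}\big(\kappa_ia_N(j\omega_i)E(j\omega_i)\big)=\mu_N\big(b^{(N)}\big),\qquad\mu_N(g):=\operatorname{Re}[g]_i-\ell_N(g).
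$$

By assumption, $\|\mu_N(b^{(N)})\|\le\gamma$. The functionals $\mu_N$ are thus bounded on the fixed basis $b^{(1)}$, and a further subsequence converges to a functional $\mu$ on $\mathcal P_n$. By (15), $|\mu(h_k)|\le\gamma$, and $\mu$ vanishes on each $f_k$ and on the multiples of $p_0$. The last property means that $\mu(g)=\operatorname{Re}(\alpha^\top[g])$ for some $\alpha\in\mathbb C^m$.

It remains to show that $\alpha_i=1$. For $g\in\mathcal P_{2m}$, we have $p_Ng\in\mathcal P_n$ and $\mu_N(p_Ng)=\operatorname{Re}[p_Ng]_i$. In the limit, $\mu(pg)=\operatorname{Re}[pg]_i$. Since $p(j\omega_i)\ne0$, for any $\zeta\in\mathbb C$ we can choose $g$ with $[pg]=\zeta\mathbf e_i$. Hence $\operatorname{Re}(\alpha_i\zeta)=\operatorname{Re}\zeta$ for all $\zeta$, so $\alpha_i=1$. ∎
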